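# Learning Latent Dynamics under Time-Correlated Sensor Noise: An $n^{2/3}$ Law and Exact Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long one trajectory must be to identify the latent pair $(A,B)$ of a stable, well-conditioned linear system from $n$ sensors. The sensor noise is Gaussian, with a bounded but unknown covariance across sensors and time. For $m$ inputs, at most $m$ states, small error $\epsilon$ and constant confidence, the answer is
$$\Theta\big(m/\epsilon^2+m^{1/3}(n/\epsilon)^{2/3}\big).$$
The lower bound covers every power-limited feedback policy. It holds even when the sensors have i.i.d. noise sequences whose non-stationary covariance lies within any fixed positive distance of the identity. For scalar systems, a deterministic open-loop input raises the cost to $\Omega(n/\epsilon)$. We also find the optimal trade-off when a second system shares the observer. Finally, we compute the exact asymptotic minimax risk in two problems with one state, Gaussian inputs and no process noise. In one, the constant is $3/\pi^2$, and it is attained through the matrix logit of the Gram matrix of the observations.

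## 1. Introduction

A large sensor array is often used to study a small dynamical system. A standard model is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+\eta_t, \tag{1}$$
with $x_t\in\mathbb R^r$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^n$. Zhang, Talebi and Li (2024) learn $(A,B,C)$ from $\tilde O(n/\epsilon^2)$ samples, after a burn-in. They also show that estimating $CB$ requires $\Omega(n/\epsilon^2)$ samples.

Their work leaves three matters open. Their hard instances all share the same $A$ and $B$, so the lower bound does not measure the cost of the dynamics themselves. Their noise is white and isotropic, and they ask about varying or non-isotropic noise. Their algorithm uses two independent trajectories, and they ask about reducing this to one. We study these matters together:

*How many samples do the latent dynamics cost when there is one recording and its noise may be correlated over time?*

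**Contributions.** We work with well-conditioned stable systems and Gaussian noise of bounded, unknown covariance.

- For $r\le m$ and constant confidence, the sample complexity of $(A,B)$ is $\Theta(m/\epsilon^2+m^{1/3}(n/\epsilon)^{2/3})$. Theorems 3.1 and 4.1 match without logarithmic losses, including in the confidence level.
- The design of the experiment changes the exponent. For scalar systems at fixed small error, one trajectory with a deterministic open-loop input needs $\Omega(n)$ samples. One with random inputs needs $\Theta(n^{2/3})$. Two with independent noises need only $O(n^{1/2})$ (Theorem 4.2 and Corollary 4.3).
- Suppose a reference system with the same observer runs for $N$ steps of the same recording. For $r\le m$, a target trajectory of length $T\le N$ suffices exactly when $T\gtrsim m\epsilon^{-2}(1+n/N)^2$, up to constants (Theorem 5.1).
- We find exact minimax constants for the input direction of a memoryless system, and for the pole of a first-order target with a known reference (Theorems 6.1 and 6.2).

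We estimate only the latent pair. The cost of learning $CB$ remains linear in $n$.

*Notations.* We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The failure probability is $\delta\le1/20$, and $q=m+\log(1/\delta)$. The symbols $\lesssim,\gtrsim$ hide factors that depend only on the constants in Assumption 2.2. In asymptotic statements, $a\ll b$ means $a/b\to0$. The symmetric $k\times k$ matrix $\mathrm{GOE}_k(s)$ has independent centered Gaussian entries, with variance $s^2$ above the diagonal and $2s^2$ on it.

### 1.1 Other Related Works

**SYSID with general noise.** Random inputs are a known remedy for unstructured noise (Granichin, 2004; Simchowitz et al., 2019). Finite-sample analyses such as Oymak and Ozay (2019), Simchowitz et al. (2019) and Bakshi et al. (2023) first estimate Markov parameters with $n$ rows. That step is subject to the linear lower bound of Zhang et al. (2024). Our algorithm keeps the project-then-identify structure of the latter paper, with an input–output cross-covariance in place of PCA.

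**Estimation with fewer samples than dimensions.** Multiplying estimates from two parts of a sample is the idea behind split-sample instrumental variables (Angrist and Krueger, 1995). With independent observations, square-root dependence on the dimension is familiar (Chao and Swanson, 2005; Kong and Valiant, 2018). We show that temporal correlation rules out that dependence. The exponent $2/3$ also occurs in closeness testing (Chan et al., 2014) and in obliviously contaminated mean testing (Canonne et al., 2023). We know of no earlier such bound in system identification.

**Factor models and structured noise.** Noise correlated across both sensors and time is standard in approximate factor models (Bai and Ng, 2002). Zhang and Mondelli (2024) give sharp limits for rank-one denoising when both covariances are known. Barbier et al. (2022) use nonlinear functions of the data matrix under a known rotationally invariant noise law. Our constant $3/\pi^2$ comes from applying the least-favorable-distribution principle of Huber (1964) to the free Fisher information of Voiculescu (1993).

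## 2. Preliminaries and the Problem Setup

In (1), let $x_0=0$ and let $w_t\sim\mathcal N(0,\Sigma_w)$ be i.i.d. For a recording of length $L$, collect the outputs, states and observation noises as the columns of $Y$, $X$ and $\eta$. Thus $Y=CX+\eta$.

**Definition 2.1 (Noise class).** For $\kappa\in(0,1]$, let $\mathcal N_\kappa$ be the set of centered Gaussian laws for $\eta\in\mathbb R^{n\times L}$ with
$$\|\operatorname{Cov}(\operatorname{vec}\eta)-I\|\le\kappa .$$
The subclass $\mathcal N^{\rm iid}_\kappa$ consists of the laws with i.i.d. rows $\mathcal N(0,R)$, where $\|R-I\|\le\kappa$. The matrix $\eta$ is independent of the process noise and of the learner's random seed. Its law is unknown to the learner.

After rescaling, $\mathcal N_1$ contains every Gaussian noise with bounded covariance. In $\mathcal N_\kappa^{\rm iid}$, each $\eta_t$ is still isotropic.

**Assumption 2.2.** For fixed constants $\psi\ge2$, $\rho\in[1/2,1)$, $\phi\in(0,1/2]$ and $h\in\mathbb N$,
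$$\|A^i\|\le\psi\rho^i,\qquad \|B\|,\|C\|\le\psi,\qquad \Sigma_w\preceq I,$$
$$\sigma_r\big([B,AB,\dots,A^{h-1}B]\big)\ge\phi,\qquad \sigma_r\big([C;CA;\dots;CA^{h-1}]\big)\ge\phi .$$

The learner knows $r$ and $h$. The assumption implies $r\le hm$, and it allows $C$ to be rank deficient.

A policy chooses $u_t$ from $y_1,\dots,y_t$ and a random seed. It is *admissible* if $\sum_tu_tu_t^\top\preceq4TI$ on each trajectory of length $T$, whatever the outputs are. Standard Gaussian inputs become admissible if we switch them off before they exceed this budget. For $T\gtrsim q$, the switch occurs with probability at most $\delta/2$.

**Latent System Identification Problem.** Define
$$\ell(\hat A,\hat B)=\inf_{S\text{ invertible}}\max\big\{\|S\hat AS^{-1}-A\|,\ \|S\hat B-B\|\big\}.$$
A policy and estimator *succeed* on a noise class if $\ell\le\epsilon$ with probability at least $1-\delta$, for every system satisfying Assumption 2.2 and every noise law in the class.

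## 3. SYSID with Cross-Covariance Projection

### 3.1 The Proposed Algorithm

The algorithm uses two segments of data, of lengths $T_1\ge T_2$, driven by standard Gaussian inputs. A single trajectory is cut into two halves. Let $Y^{(i)}$ contain the outputs of segment $i$. Let $U_j^{(i)}\in\mathbb R^{T_i\times m}$ have row $u_{t-1-j}^\top$ at output time $t$. The row is zero if that input precedes the segment.

**Algorithm 1.**

1. Form the readout $V=T_1^{-1}Y^{(1)}[U_0^{(1)},\dots,U^{(1)}_{h-1}]$.
2. Compute $\hat G_j=T_2^{-1}V^\top Y^{(2)}U_j^{(2)}$ for $0\le j<2h$.
3. Form $\hat H^-=(\hat G_{i+j})_{0\le i,j<h}$ and $\hat H^+=(\hat G_{i+j+1})_{0\le i,j<h}$.
4. Let $\hat\Phi$ contain the top $r$ left singular vectors of $\hat H^-$, and put $M=\hat\Phi^\top\hat H^-$.
5. Return $\hat A=\hat\Phi^\top\hat H^+M^\dagger$, and the first $m$ columns of $M$ as $\hat B$.

Steps 3–5 are the Ho–Kalman procedure.

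### 3.2 Sample Complexity of the Algorithm

**Theorem 3.1.** Let $\epsilon\le1$. Algorithm 1 succeeds on $\mathcal N_1$ from one trajectory of length
$$T\gtrsim \frac q{\epsilon^2}+q^{1/3}\Big(\frac n\epsilon\Big)^{2/3}.$$

### 3.3 Proof Ideas of Theorem 3.1

When $T_1\ll n$, the readout $V$ is mostly noise. Even so, the pair $(A,V^\top C)$ is well observable, so only the projected noise matters. Its leading term at time $t$ has the form
$$T_1^{-1}\sum_s u_{s-1}\langle\eta_s,\eta_t\rangle .$$
The vector of these inner products has norm $O(n)$, and the inputs are independent of it. The projected noise therefore has size $O(n/T_1)$. Averaging over the second segment gains a factor $\sqrt{q/T_2}$. Appendix A gives the proof.

## 4. Lower Bounds

Theorem 3.1 cannot be improved by feedback, by independence across sensors, or by making $\kappa$ a small constant.

**Theorem 4.1.** There is an absolute constant $\epsilon_0>0$ with the following property. Let $r\le\min\{m,n\}$ and $\epsilon\le\epsilon_0$. If an admissible policy and an estimator succeed on $\mathcal N_\kappa^{\rm iid}$ from one trajectory of length $T$, then
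$$T\gtrsim\frac q{\epsilon^2}+q^{1/3}\Big(\frac{\kappa n}\epsilon\Big)^{2/3}.$$
This holds even if $\Sigma_w=0$ is known.

To see the mechanism, draw $C$ with Gaussian entries. The data then depend on the dynamics only through $R+X^\top X/n$. We give $R$ independent fluctuations of size $\kappa/\sqrt T$, which its operator-norm budget permits. These fluctuations are common to all sensors, so averaging over sensors does not remove them. Each new row of $R$ is independent of the past, so feedback cannot anticipate them.

Predictable inputs allow the noise to spend its budget more effectively.

**Theorem 4.2.** Let $r=m=1$ and $\epsilon\le\epsilon_0$. Consider an admissible open-loop input, possibly random, that always lies in a fixed $k$-dimensional subspace of $\mathbb R^T$. Success on $\mathcal N_\kappa^{\rm iid}$ requires
$$T\gtrsim\frac{\kappa n}{\epsilon\sqrt k}.$$

This covers deterministic open-loop inputs, with $k=1$, and all inputs of period $k$.

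**Corollary 4.3 (One trajectory versus two).** Two trajectories with independent noises, each from $\mathcal N_1$, suffice when each has length $T\gtrsim q/\epsilon^2+\sqrt{qn}/\epsilon$. For fixed $r\le m$, $\delta$ and $\epsilon\le\epsilon_0$, a single trajectory therefore needs $\Omega(n^{1/6})$ times as many samples.

The second trajectory is an analytical convenience in Zhang et al. (2024). Under correlated noise, it gives a polynomial saving. Appendix B proves the two theorems, and Appendix A proves the corollary.

## 5. Meta SYSID

**Meta Problem.** A reference system runs for $N$ steps. A target system then runs for $T\le N$ steps. Both start at zero, satisfy Assumption 2.2 with the same dimensions, and have the same $C$. All inputs are recorded. The noise class applies to the whole recording, so the two sessions may be correlated. The loss concerns the target.

**Theorem 5.1.** For $\epsilon\le1$, Algorithm 1 applied to the two sessions succeeds on $\mathcal N_1$ if
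$$T\gtrsim\frac q{\epsilon^2}\Big(1+\frac nN\Big)^2 .$$
Conversely, let $r\le\min\{m,n\}$ and $\epsilon\le\epsilon_0$. Success of any admissible policy and estimator on $\mathcal N_\kappa^{\rm iid}$ requires
$$T\gtrsim\frac q{\epsilon^2}\Big(1+\frac{\kappa n}N\Big)^2,$$
even if the latent dynamics of the reference are known.

For fixed $\kappa$ and $r\le m$, the target thus reaches the dimension-free cost $q/\epsilon^2$ precisely when $N\gtrsim n$, within the range $N\ge T$. A shorter reference incurs a quadratic penalty.

## 6. Exact Constants

In this section $r=1$, $\Sigma_w=0$, the inputs are standard Gaussian, and $\kappa$ is fixed and known. Each supremum ranges over the stated parameters, over $\|C\|\in[1/2,2]$, and over $\mathcal N_\kappa$. The lower bounds use only $\mathcal N_\kappa^{\rm iid}$.

**Theorem 6.1 (One trajectory).** Let $A=0$ and $B=(\cos\theta,\sin\theta)$, with $|\theta|\le\pi/4$. If $n^{2/3}\ll T\ll n$, then
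$$\inf_{\hat\theta}\sup\ \|C\|^4\,\mathbb E(\hat\theta-\theta)^2=(1+o(1))\,\frac3{\pi^2}\,\frac{\kappa^2n^2}{T^3}.$$

The estimator applies $f(z)=\log\frac{1+z}{1-z}$ to the centered and rescaled matrix $Y^\top Y$, and then correlates the result with the inputs. The least favorable covariances have eigenvalues spread nearly uniformly over $[1-\kappa,1+\kappa]$. The proof is in Appendix C.

**Theorem 6.2 (A reference and a target).** Consider the Meta Problem with $m=1$. The reference has known parameters $(A,B)=(a_0,1)$, with $|a_0|\le\rho$. The target has unknown parameters $(a,b)\in[-\rho,\rho]\times[1,2]$. Put
$$\gamma=\frac1{2\pi}\int_0^{2\pi}\frac{d\omega}{|e^{i\omega}-a_0|}.$$
If $(n/N)^2\ll T\ll N\ll n$, then
$$\inf_{\hat a}\sup\ \frac{b^2\|C\|^4}{(1-a^2)^3}\,\mathbb E(\hat a-a)^2=(1+o(1))\,\frac{\kappa^2n^2}{\gamma^2N^2T}.$$

The reference thus contributes through the $L^1$ norm of its frequency response. The optimal readout keeps only the phase of that response, much as in the phase transform of Knapp and Carter (1976). The proof is in Appendix D.

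## 7. Conclusions and Future Directions

For well-conditioned systems with $r\le m$ and noise of bounded, unknown covariance, latent dynamics cost order $n^{2/3}$ samples from one trajectory at fixed accuracy. Our hard noise is non-stationary, and our lower bounds do not apply to the stationary subclass. Matching lower bounds for $r>m$ remain open. So does the exact constant for estimating a pole from a single trajectory.

## Appendix A. Upper Bounds — Proofs of Theorem 3.1, Corollary 4.3 and Theorem 5.1

Throughout the appendices we use these standard facts (Davidson and Szarek, 2001; Vershynin, 2018).

- **(F1)** Let $G$ be a $k\times l$ standard Gaussian matrix and let $D$ be deterministic. With probability at least $1-e^{-t^2/2}$, we have $\|DG\|\le\|D\|_F+(\sqrt l+t)\|D\|$. With the same probability, $\sigma_l(G)\ge\sqrt k-\sqrt l-t$.
- **(F2)** For a standard Gaussian vector $g$, we have $|g^\top Dg-\operatorname{tr}D|\lesssim\|D\|_F\sqrt t+\|D\|t$ with probability at least $1-2e^{-t}$.
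- **(F3)** $\mathbb P\big(\|\mathrm{GOE}_k(s)\|\ge3s\sqrt k\big)\le2e^{-k/4}$.

We bound operator norms using $1/4$-nets of the unit sphere of $\mathbb R^k$, which have at most $9^k$ points.

**Lemma A.1.** Let $\eta\in\mathbb R^{n\times L}$ have a law in $\mathcal N_\kappa$, and put $\bar R=\mathbb E\,\eta^\top\eta/n$. Then $\|\bar R-I\|\le\kappa$. With probability at least $1-4e^{-t}$,
$$\|\eta^\top\eta-n\bar R\|\lesssim\sqrt{n(L+t)}+L+t,\qquad \|C^\top\eta\|\lesssim\sqrt{L+r+t}.$$

*Proof.* The matrix $\bar R$ is an average of principal submatrices of $\operatorname{Cov}(\operatorname{vec}\eta)$, which gives the first claim. For a unit vector $z$, the Gaussian vector $\eta z$ has covariance at most $2I$. Apply (F2) to $\|\eta z\|^2$ and take a union bound over a net. For unit vectors $z,z'$, the variable $z'^\top C^\top\eta z$ is Gaussian with variance at most $2\psi^2$. A union bound over two nets gives the last claim. ∎

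**Proposition A.2.** Let the noise law be in $\mathcal N_\kappa$. Put
$$\chi=\frac{\|\mathbb E\,\eta^{(1)\top}\eta^{(2)}\|}n\le\kappa,\qquad \mathcal E=\sqrt{\frac q{T_2}}\Big(1+\sqrt{\frac n{T_1}}+\frac{\chi n}{T_1}\Big).$$
If $\mathcal E$ is below a small constant, Algorithm 1 satisfies $\ell\lesssim\mathcal E$ with probability at least $1-\delta/2$. The segments may be two parts of one trajectory or the two sessions of the Meta Problem.

*Proof.* We use a number of probability bounds that depends only on $h$, so we can give each a failure probability that is a small constant multiple of $\delta$. Recall that $r\lesssim q$ and $T_1\ge T_2\ge q$.

**Step 1: Latent cross-covariances.** Let $(A_i,B_i)$ generate segment $i$. Fix $j<2h$ and unit vectors $z,z'$. We can write
$$z^\top X^{(i)}U^{(i)}_jz'=\langle D_1g,D_2g\rangle,$$
where $g$ is the standard Gaussian vector generating all inputs and process noises. Both $D_1$ and $D_2$ have $T_i$ rows. Stability gives $\|D_1\|\lesssim1$, and $\|D_2\|\le1$. The mean is $(T_i-j)_+z^\top A_i^jB_iz'$. By (F2) and a union bound over nets,
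$$\|T_i^{-1}X^{(i)}U_j^{(i)}-A_i^jB_i\|\lesssim\sqrt{q/T_i}. \tag{2}$$
Each $U_j^{(i)}$ is a contraction applied to the standard Gaussian matrix $U_0^{(i)}$. Hence, for $D$ independent of $U_0^{(i)}$, (F1) gives
$$\|DU_j^{(i)}\|\lesssim\|D\|\sqrt{\operatorname{rank}D+q}. \tag{3}$$

**Step 2: The projected system is observable.** Write $V=C\hat{\mathcal R}_1+E$, where
$$E=T_1^{-1}\eta^{(1)}[U_0^{(1)},\dots,U_{h-1}^{(1)}].$$
Put $\mathcal R_i=[B_i,\dots,A_i^{h-1}B_i]$. By (2), $\|\hat{\mathcal R}_1-\mathcal R_1\|\lesssim\sqrt{q/T_1}$. Lemma A.1 and (3), with $D=C^\top\eta^{(1)}$, give $\|C^\top E\|\lesssim\sqrt{q/T_1}$. Thus
$$\tilde C:=V^\top C=\mathcal R_1^\top C^\top C+O\big(\sqrt{q/T_1}\big).$$
From now on write $(A,B)=(A_2,B_2)$. For a unit vector $z$, Cauchy–Schwarz gives
$$\phi^2\le\sum_{i<h}\langle A^iz,C^\top CA^iz\rangle\lesssim\Big(\sum_{i<h}\|C^\top CA^iz\|^2\Big)^{1/2}.$$
Since $\sigma_r(\mathcal R_1)\ge\phi$, the matrix $\mathcal O=[\tilde C;\dots;\tilde CA^{h-1}]$ satisfies $\|\mathcal O\|\lesssim1$ and $\sigma_r(\mathcal O)\gtrsim1$.

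**Step 3: The projected noise.** Lemma A.1, applied to the whole recording, gives
$$\|\eta^{(2)\top}\eta^{(1)}\|\lesssim\chi n+\sqrt{nT_1}+T_1 .$$
This matrix has rank at most $T_2$ and is independent of the inputs. By (3) and the bound $\|C^\top\eta^{(2)}\|\lesssim\sqrt{T_2}$,
$$\|V^\top\eta^{(2)}\|\lesssim\sqrt{T_2}\,\big(1+\sqrt{n/T_1}+\chi n/T_1\big).$$
The matrix $V^\top\eta^{(2)}$ has $hm$ rows and is independent of $U_0^{(2)}$. Another application of (3), together with (2), gives
$$\hat G_j=\tilde CA^jB+O(\mathcal E).$$

**Step 4: Realization.** We now have $\hat H^-=\mathcal O\mathcal R_2+O(\mathcal E)$ and $\hat H^+=\mathcal OA\mathcal R_2+O(\mathcal E)$. Hence $\sigma_r(M)=\sigma_r(\hat H^-)\gtrsim1$. Put $Z=\hat\Phi^\top\mathcal O$. Since $M=Z\mathcal R_2+O(\mathcal E)$, both $Z$ and $Z^{-1}$ have bounded norm. Moreover,
$$\hat B=ZB+O(\mathcal E),\qquad \hat A=\big(ZAZ^{-1}M+O(\mathcal E)\big)M^\dagger=ZAZ^{-1}+O(\mathcal E).$$
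Take $S=Z^{-1}$. ∎

Since $\mathcal E\lesssim\sqrt{q/T_2}\,(1+n/T_1)$, this proves Theorem 3.1 and the first part of Theorem 5.1. The remaining probability $\delta/2$ covers the input budget. For independent trajectories, $\chi=0$. This gives the upper bound in Corollary 4.3, and comparison with Theorem 4.1 completes that corollary.

## Appendix B. Lower Bounds — Proofs of Theorems 4.1, 4.2 and 5.1

### B.1 Reduction to a Gram Matrix

Let $\Sigma_w=0$. Let $C$ have i.i.d. $\mathcal N(0,1/n)$ entries, and let $R$ be an independent random symmetric $L\times L$ matrix. Put
$$\Omega=R+X^\top X/n .$$
The *Gram experiment* proceeds as follows at time $t$.

1. The entries $(\Omega_{ts})_{s\le t}$ are revealed.
2. Consider an $n\times t$ matrix with i.i.d. rows $\mathcal N(0,\Omega_{\le t})$, where $\Omega_{\le t}$ is the leading block of $\Omega$. The output $y_t$ is drawn from the law of its last column, given that its earlier columns are $y_1,\dots,y_{t-1}$. If the block is not positive definite, set $y_t=0$.
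3. The policy chooses its next input from the outputs and its seed.

**Lemma B.1.**

(a) Given $R\succ0$, the seed, inputs and outputs of the Gram experiment have the same law as in (1), with the random $C$ above and i.i.d. noise rows $\mathcal N(0,R)$.

(b) Let $R=I+\mathrm{GOE}_L(s)$. Let $P,P'$ be the laws of the Gram experiment under two latent systems, and let $X,X'$ be their responses to the realized inputs. Then
$$\mathrm{KL}(P\|P')=\frac{\mathbb E_P\|X^\top X-X'^\top X'\|_F^2}{4s^2n^2}. \tag{4}$$

*Proof.* Fix the seed, so that $x_t$ is a function of $y_1,\dots,y_{t-1}$. Let $p_R$ be the density of a matrix with i.i.d. rows $\mathcal N(0,R)$. Given $C$ and $R$, the outputs of (1) have density $p_R(Y-CX(Y))$, because each $y_t$ is $\eta_t$ shifted by a function of the past. Integrating over $C$ at fixed $Y$ gives $p_{\Omega(Y)}(Y)$. Factor this expression into conditional densities of successive columns. The $t$-th factor involves only $\Omega_{\le t}$, and it is the kernel in step 2. This proves (a).

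In (b), the entries $(R_{ts})_{s\le t}$ are independent of the history before time $t$. That history determines $x_1,\dots,x_t$ under either system. So the next row of $\Omega$ is conditionally Gaussian, with the same covariance under $P$ and $P'$. Steps 2 and 3 use the same kernels under both laws. The chain rule for KL divergence gives (4). ∎

Call $(C,R)$ *bad* if $\|R-I\|\ge\kappa$, or if a singular value of $C$ lies outside $[1/2,2]$. By part (a), a uniform guarantee for (1) transfers to the Gram experiment, with additional failure probability at most $\mathbb P(\text{bad})$. A guarantee on a bounded expected loss transfers in the same way.

### B.2 Proof of Theorem 4.1 and the Converse in Theorem 5.1

For one trajectory, set $N=L=T$. For the Meta Problem, $L=N+T$. In both cases $L\le2N$.

**Step 1: Hard systems.** For $v=(v',v'')\in\mathbb R^r\times\mathbb R^{m-r}$ with $\|v\|\le1/2$, set
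$$A_v=e_1v'^\top,\qquad B_v=[\,I_r,\ e_1v''^\top].$$
The reference, if present, has $v=0$. These systems satisfy Assumption 2.2 whenever the singular values of $C$ lie in $[1/2,2]$.

Suppose $\ell\le\epsilon$. Choose $S$ for which both errors are at most $2\epsilon$. Let $\hat B_1$ be the first $r$ columns of $\hat B$, and put $D=S\hat B_1$. Then $\|D-I\|\le2\epsilon$, and
$$\hat B_1^{-1}\hat A\hat B_1=D^{-1}(S\hat AS^{-1})D,\qquad \hat B_1^{-1}\hat B=D^{-1}S\hat B .$$
These computable matrices are within $O(\epsilon)$ of $A_v$ and $B_v$. Their first rows give an estimate with $\|\hat v-v\|\le c_0\epsilon$, for an absolute constant $c_0$.

Take a maximal $1/2$-separated subset of the unit ball of $\mathbb R^m$ that contains $0$. By volume, it has at least $2^m$ points. Scale it by $5c_0\epsilon$. The events $\{\|\hat v-v\|\le c_0\epsilon\}$ are then disjoint.

Suppose each event has probability at least $1-2\delta$ under its own law $P_v$. Then the event of some $v\ne0$ has $P_0$-probability at most $2\delta/2^{m-1}$. Data processing gives
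$$\max_v\mathrm{KL}(P_v\|P_0)\ge(1-2\delta)\log\frac{2^{m-1}}{2\delta}-\log2\gtrsim q. \tag{5}$$
This is the Birgé-type testing argument also used by Zhang et al. (2024).

**Step 2: State differences.** For a common input sequence, $X_v=X_0+e_1d^\top$. The vector $d$ vanishes on the reference session. On the target,
$$d_{t+1}=v'_1d_t+v'^\top x_t^0+v''^\top u_t'',$$
where $x_t^0$ consists of the first $r$ coordinates of $u_{t-1}$, and $u_t''$ of the last $m-r$ coordinates of $u_t$. Admissibility and $|v_1'|\le1/2$ give $\|d\|\lesssim\epsilon\sqrt T$. The first row $z$ of $X_0$ satisfies $\|z\|\lesssim\sqrt N$. Hence
$$\|X_v^\top X_v-X_0^\top X_0\|_F\le2\|z\|\|d\|+\|d\|^2\lesssim\epsilon\sqrt{NT}. \tag{6}$$

**Step 3: White noise.** Fix $C$ with orthonormal columns and take $R=I$. Then
$$\mathrm{KL}(P_v\|P_0)=\tfrac12\mathbb E_v\|d\|^2\lesssim\epsilon^2T .$$
By (5), $T\gtrsim q/\epsilon^2$. By choosing $\epsilon_0$ small, we may therefore assume that $T/q$ exceeds any given absolute constant.

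**Step 4: Correlated noise.** We show that
$$T\gtrsim\frac{q\kappa^2n^2}{\epsilon^2N^2}. \tag{7}$$
For $n\le N$, this follows from Step 3. Otherwise, use the Gram experiment with $R=I+\mathrm{GOE}_L\big(\kappa/(3\sqrt L)\big)$. Both $n$ and $L$ are large multiples of $q$, and $r\le q$. So (F1) and (F3) give $\mathbb P(\text{bad})\le\delta$, and (5) applies. By (4) and (6),
$$\mathrm{KL}(P_v\|P_0)\lesssim\frac{L}{\kappa^2n^2}\,\epsilon^2NT\lesssim\frac{\epsilon^2N^2T}{\kappa^2n^2}.$$
This proves (7). Together with Step 3, it gives the converse in Theorem 5.1. With $N=T$, it gives Theorem 4.1. ∎

### B.3 Proof of Theorem 4.2

We may take $\delta=1/20$. Step 3 gives $T\gtrsim\epsilon^{-2}$. This settles bounded $n$ and lets us assume $T\ge20$.

Use the two poles $0$ and $5c_0\epsilon$. Both state sequences lie in a fixed subspace of dimension at most $2k$. Enlarge it, if necessary, to have dimension $k'$ with $20\le k'\le20k$. Let $R-I$ be $\mathrm{GOE}_{k'}\big(\kappa/(3\sqrt{k'})\big)$ on this subspace and zero on its complement. For large $n$, $\mathbb P(\text{bad})\le\delta$.

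Condition on the open-loop input. The two laws of $\Omega$ are Gaussian shifts within the symmetric matrices on this subspace, so (4) still holds. By (5) and (6),
$$1\lesssim\frac{k\epsilon^2T^2}{\kappa^2n^2}.\qquad∎$$

## Appendix C. The Exact Constant for One Trajectory — Proof of Theorem 6.1

Let $U\in\mathbb R^{T\times2}$ be the input matrix. Put
$$x=U(\cos\theta,\sin\theta)^\top,\qquad x_\perp=\partial_\theta x .$$
These are independent standard Gaussian vectors, and $Y=Cx^\top+\eta$. Write $s=T^{3/2}/n$, so that $s\to\infty$ and $s^2\le T$.

### C.1 An Inequality for the Logit

On $(-1,1)$, let
$$f(z)=\log\frac{1+z}{1-z},\qquad K(z,z')=\frac{f(z)-f(z')}{z-z'},$$
with $K(z,z)=f'(z)$. Note that $K\ge2$. Write $D(\mu,\nu)=\iint K\,d\mu\,d\nu$, and let $\mu_0$ be the uniform law on $(-1,1)$.

**Lemma C.1.** Every probability measure $\mu$ with compact support in $(-1,1)$ satisfies
$$D(\mu,\mu)^2\ge\frac{\pi^2}3\int f^2d\mu .$$

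*Proof.* The representation
$$K(z,z')=\int_{-1}^1\frac{dt}{(1-tz)(1-tz')}$$
shows that $K$ is positive semidefinite. Substitute $z=\tanh(\alpha/2)$ and $z'=\tanh((\alpha-t)/2)$. Then
$$\int_{-1}^1K(z,z')\,dz'=\frac12\int_{\mathbb R}t\Big(\coth\frac t2-\tanh\frac{t-\alpha}2\Big)dt=\frac{\pi^2+\alpha^2}2 .$$
Indeed, at $\alpha=0$ the middle expression equals $\int_{\mathbb R} t/\sinh t\,dt=\pi^2/2$, and its derivative in $\alpha$ is $\alpha$.

Since $\alpha=f(z)$, we obtain $D(\mu,\mu_0)=\frac14(\pi^2+\int f^2d\mu)$. Under $\mu_0$, the variable $f$ is standard logistic. So $\int f^2d\mu_0=\pi^2/3$, and $D(\mu_0,\mu_0)=\pi^2/3$. Positive semidefiniteness gives
$$D(\mu,\mu)\ge2D(\mu,\mu_0)-D(\mu_0,\mu_0)=\frac12\Big(\frac{\pi^2}3+\int f^2d\mu\Big).$$
The arithmetic–geometric mean inequality finishes the proof. ∎

### C.2 Upper Bound

Fix $\kappa'>\kappa$ and define
$$Q=\frac{Y^\top Y/n-I}{\kappa'},\qquad F=f(Q)-\frac{\operatorname{tr}f(Q)}T\,I .$$
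Let $\hat\theta\in(-\pi/2,\pi/2]$ be the angle of a top eigenvector of $U^\top FU$. If $\|Q\|\ge1$, return $0$. The loss is bounded, so events of probability $o(s^{-2})$ may be discarded. All estimates below are uniform over the class.

**Step 1: Conditioning on the noise.** Put $Q_0=(\eta^\top\eta/n-I)/\kappa'$ and $\xi=\eta^\top C$. By Lemma A.1, outside an event of probability $O(e^{-T})$,
$$\|Q_0\|\le\kappa/\kappa'+o(1),\qquad\|\xi\|=O(\sqrt T).$$
Condition on such an $\eta$ and work in an eigenbasis of $Q_0$. The vectors $x,x_\perp$ remain standard Gaussian. Let $\lambda_i$ be the eigenvalues, $\mu$ their empirical law, and $K_{ij}=K(\lambda_i,\lambda_j)$. These entries are uniformly bounded.

By (F2) and Gaussian tails, outside an event of probability $O(Te^{-c\sqrt T})$, we have $\|x\|^2\le2T$ and
$$\max_i\Big|\sum_jK_{ij}(x_j^2-1)\Big|+\max_i\Big|\sum_jK_{ij}x_j\xi_j\Big|=O(T^{3/4}). \tag{8}$$

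**Step 2: The signal.** The perturbation
$$\Delta=Q-Q_0=\frac{\|C\|^2xx^\top+x\xi^\top+\xi x^\top}{\kappa'n}$$
has rank at most two and norm $O(T/n)=o(1)$. The power series of $f$ has radius one. Expanding it term by term gives
$$f(Q)=f(Q_0)+(K_{ij}\Delta_{ij})_{ij}+O(T^2/n^2)$$
in operator norm. It also gives $\operatorname{tr}f(Q)-\operatorname{tr}f(Q_0)=O(T/n)$. By (8) and the symmetry of $K$,
$$\sum_{i,j}x_iK_{ij}\Delta_{ij}x_j=\frac{\|C\|^2T^2}{\kappa'n}\big(D(\mu,\mu)+o(1)\big).$$
Let $F_0$ be the traceless part of $f(Q_0)$. The forms $x^\top F_0x$ and, given $x$, $x_\perp^\top Fx_\perp$ are centered with fourth moments $O(T^2)$. Outside an event of probability $O(s^{-3})$, both have absolute value at most $s^{3/4}\sqrt T=o(T^2/n)$. The Taylor remainder contributes $O(T^3/n^2)=o(T^2/n)$. Consequently,
$$x^\top Fx-x_\perp^\top Fx_\perp=(1+o(1))\frac{\|C\|^2T^2}{\kappa'n}D(\mu,\mu). \tag{9}$$

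**Step 3: The error.** The matrix $F$ is independent of $x_\perp$. Given $\eta$ and $x$, the variable $x_\perp^\top Fx$ is therefore $\mathcal N(0,\|Fx\|^2)$. Since $\|F-F_0\|=o(1)$, (F2) gives
$$\|Fx\|^2\le T\Big(\int f^2d\mu+o(1)\Big)$$
outside another event of probability $O(e^{-c\sqrt T})$.

Let $M$ be a symmetric $2\times2$ matrix with $M_{11}>M_{22}$. Its top eigenvector makes an angle $|\beta|<\pi/4$ with the first axis, where $\tan2\beta=2M_{12}/(M_{11}-M_{22})$. So $|\beta|\le|M_{12}|/(M_{11}-M_{22})$. Apply this to $U^\top FU$ in the basis rotated by $\theta$. By (9) and Lemma C.1,
$$\|C\|^4\,\mathbb E(\hat\theta-\theta)^2\le\frac{\kappa'^2}{s^2}\Big(\frac3{\pi^2}+o(1)\Big).$$
Let $\kappa'\downarrow\kappa$.

### C.3 Lower Bound

We use two published results.

*Matrix ensembles* (Borot and Guionnet, 2013). Let $\Psi$ be continuous, with $\Psi(z)/\log|z|\to\infty$ as $|z|\to\infty$. Let $\nu$ have a bounded density whose support is a compact interval $J$. Suppose that $\Psi(z)-2\int\log|z-z'|\,d\nu(z')$ attains its minimum exactly on $J$. Let $W$ be a real symmetric $T\times T$ matrix with density proportional to $e^{-\frac T2\operatorname{tr}\Psi(W)}$. Then its empirical spectral law converges weakly in probability to $\nu$. The probability of an eigenvalue outside any fixed neighborhood of $J$ is $O(e^{-cT})$.

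*The van Trees inequality* (Gill and Levit, 1995). Consider a smooth model with Fisher information matrix $\mathcal I$, and a smooth compactly supported prior with finite information matrix $\mathcal I_0$. The Bayes mean squared error for the first parameter is at least $[(\mathbb E\,\mathcal I+\mathcal I_0)^{-1}]_{11}$.

Choose $\nu$ with a smooth density bounded by one and support $J\subset(-1,1)$. Set
$$\Psi(z)=2\int\log|z-z'|\,d\nu(z')+\Psi_0(z).$$
Here $\Psi_0\ge0$ is smooth, vanishes exactly on $J$, grows linearly and has bounded derivative. Then $\Psi'$ is bounded and continuous.

Run the Gram experiment with $R=I+\kappa W$. For every fixed $\tau>0$, the event that $\|W\|\ge1$ or $|\|C\|-1|>\tau$ has probability $O(e^{-cT})=o(s^{-2})$. Estimators may be clipped to $[-\pi/4,\pi/4]$. By Lemma B.1(a), it is therefore enough to bound the Bayes risk given $(U,\Omega)$, and then let $\tau\downarrow0$.

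Since $\Omega=I+\kappa W+xx^\top/n$, the score for $\theta$ is
$$\frac T{\kappa n}\,x^\top\Psi'(W)x_\perp .$$
The Fisher information is thus
$$\frac{T^2}{\kappa^2n^2}\,\mathbb E\operatorname{tr}\Psi'(W)^2=\frac{s^2}{\kappa^2}\Big(\int\Psi'^2d\nu+o(1)\Big).$$
The information of a fixed prior on $\theta$ is negligible, because $s\to\infty$. So the Bayes risk is at least
$$(1-o(1))\,\frac{\kappa^2}{s^2\int\Psi'^2d\nu}.$$
Finally, let the density of $\nu$ converge almost everywhere to that of $\mu_0$. On $J$,
$$\Psi'(z)=2\,\mathrm{p.v.}\!\int\frac{d\nu(z')}{z-z'} .$$
The Hilbert transform is bounded on $L^2$, so the right side converges in $L^2(-1,1)$ to $f$. The densities are uniformly bounded, and hence $\int\Psi'^2d\nu\to\int f^2d\mu_0=\pi^2/3$. ∎

## Appendix D. The Exact Constant for Meta SYSID — Proof of Theorem 6.2

The reference states are $x^{(1)}=\mathcal Tu^{(1)}$, where $\mathcal T$ is the lower triangular Toeplitz matrix with entries $a_0^{i-j}$. Take the polar decomposition $\mathcal T=PO$ and put $\zeta=Ou^{(1)}$. Then $\zeta$ is a known standard Gaussian vector, $x^{(1)}=P\zeta$, and $\|P\|=O(1)$.

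The Avram–Parter theorem (Böttcher and Silbermann, 1999) states that the empirical singular value law of Toeplitz matrices with a bounded symbol converges to the law of the symbol's modulus. It gives $\operatorname{tr}P=(\gamma+o(1))N$.

Put $\sigma=\kappa n/(\gamma N)$, so that $\sigma\to\infty$ and $\sigma^2/T\to0$. Let $g(a,b)=(ba^j)_{j\ge0}$. The Gram matrix of its two partial derivatives is
$$\mathcal J(a,b)=\begin{pmatrix}\dfrac{b^2(1+a^2)}{(1-a^2)^3}&\dfrac{ab}{(1-a^2)^2}\\[2mm]\dfrac{ab}{(1-a^2)^2}&\dfrac1{1-a^2}\end{pmatrix},\qquad(\mathcal J^{-1})_{11}=\frac{(1-a^2)^3}{b^2}.$$

**Step 1: Upper bound.** Fix $k\ge2$, and let $g_k$ denote the first $k$ coordinates of $g$. Define
$$U=[U_0^{(2)},\dots,U^{(2)}_{k-1}],\qquad V=\frac{Y^{(1)}\zeta}{\operatorname{tr}P},\qquad\hat g=\frac{U^\top Y^{(2)\top}V}T .$$
By (F2) and Lemma A.1, the following hold in every fixed $L^p$:
$$C^\top V=\|C\|^2+O(N^{-1/2}),\qquad \frac{\zeta^\top P\zeta}{\operatorname{tr}P}=O(1),$$
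$$\frac{U^\top x^{(2)}}T=g_k(a,b)+O(T^{-1/2}),\qquad \frac{U^\top\eta^{(2)\top}C}T=O(T^{-1/2}).$$
With $\beta=b\|C\|^2$, it follows that
$$\hat g=g_k(a,\beta)+Z+O_{L^4}(T^{-1/2}),\qquad Z=\frac{U^\top\eta^{(2)\top}\eta^{(1)}\zeta}{T\operatorname{tr}P}.$$
Since $N\ll n$, Lemma A.1 bounds every fixed $L^p$ norm of $\|\eta^{(2)\top}\eta^{(1)}\|$ by $(\kappa+o(1))n$. The variables $\zeta,U,\eta$ are independent, and $\mathbb E\,U^\top U\preceq TI$. Therefore
$$\mathbb E\,ZZ^\top\preceq(1+o(1))\frac{\sigma^2}TI,\qquad\mathbb E\|Z\|^4=O(\sigma^4/T^2).$$
The map $g_k$ parametrizes a smooth embedded surface. Near the relevant compact part of this surface, let $\varphi$ return the $a$-coordinate of the nearest point. Extend $\varphi$ to a smooth compactly supported function, and set $\hat a=\varphi(\hat g)$. Taylor's theorem gives
$$\mathbb E(\hat a-a)^2\le\frac{\sigma^2}T\big(\|\nabla\varphi(g_k(a,\beta))\|^2+o(1)\big).$$
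The squared gradient is the first diagonal entry of the inverse Gram matrix of the partial derivatives of $g_k$. As $k\to\infty$, it converges uniformly to $(1-a^2)^3/\beta^2$. This proves the upper bound.

**Step 2: Lower bound.** Fix $\kappa_1,\kappa_2>0$ with $\kappa_1+3\kappa_2<\kappa$. Run the Gram experiment with
$$R=I+\begin{pmatrix}0&W\\W^\top&W'\end{pmatrix}.$$
The $T$ columns of $W$ are i.i.d. $\mathcal N(0,\Upsilon)$, where $\Upsilon=\kappa_1^2P/\operatorname{tr}P$. Independently, $W'=\mathrm{GOE}_T(\kappa_2/\sqrt T)$.

By (F1) and (F3), outside an event of probability $O(e^{-cT})$,
$$\|R-I\|\le\kappa_1+O\big(\sqrt{T/N}\big)+3\kappa_2<\kappa .$$
This probability is $o(\sigma^2/T)$. As in Appendix C.3, it suffices to bound the Bayes risk given $\Omega$ and the inputs.

The reference block of $\Omega$ is a known function of the inputs. The cross block is $W+x^{(1)}x^{(2)\top}/n$. Since $\mathbb E\,x^{(1)\top}\Upsilon^{-1}x^{(1)}=(\operatorname{tr}P)^2/\kappa_1^2$, its Fisher information for $(a,b)$ is
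$$\frac{(\operatorname{tr}P)^2\,T}{\kappa_1^2n^2}\big(\mathcal J(a,b)+o(1)\big).$$
The target block adds $O(T^3/n^2)$, which is negligible because $T\ll N$.

Apply the van Trees inequality with a fixed prior supported near an interior point $(a,b)$. The prior's information is negligible because $T/\sigma^2\to\infty$. After taking $n\to\infty$, shrink the support of the prior and let $\kappa_1\uparrow\kappa$. The normalized minimax risk is at least $(1-o(1))\sigma^2/T$. ∎
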